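# Inadmissibility of the variational Bayesian estimator for exponential family models with missing values

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the variational Bayesian estimator for an exponential family with missing values is admissible, as it is when nothing is missing. Under mild growth and identifiability conditions, it is shown to be inadmissible for every proper conjugate prior and every sufficiently large sample size in two situations. The first is that complete cases can occur and the fraction of missing information varies with the parameter. The second is that the score functions span a space of dimension greater than $m(m+3)/2$, where $m$ is the number of parameters. The domination is exact and holds over the whole parameter space. The bound $m(m+3)/2$ is sharp for every $m$.

## 1 INTRODUCTION

Variational Bayes replaces the joint posterior of the parameters and the missing values by a product distribution. Its interval estimates can be too narrow (Wang and Titterington (2005)), but its point estimates have a good record. Wang and Titterington (2004) defined the variational Bayesian estimator for general exponential families with missing values and studied its convergence. Risk bounds and asymptotic normality have since been established in much generality; see Pati, Bhattacharya and Yang (2018), Wang and Blei (2019), Han and Yang (2019) and Zhang and Yang (2023). These results do not say whether the estimator keeps the basic finite-sample property of a posterior mean, namely admissibility. It could do so by being the posterior mean for some other prior, which might be irregular and might change with the sample size.

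The closest earlier work concerns likelihood estimators. Ghosh and Sinha (1981) characterised second-order admissibility. Hartigan (1998) showed that in several dimensions maximum likelihood often corresponds to no prior and is then asymptotically inadmissible, and Kano (1997) showed that it fails to be fifth-order efficient. Okudo and Yano (2023) determined when a posterior mode matches a posterior mean to order $1/n$. All of these compare asymptotic expansions, which do not give domination at any fixed sample size. Classical exact results, such as the characterisation of normality by admissibility of the sample mean (Kagan, Linnik and Rao (1973)) and the complete class theorems in Brown (1986), use a location or exponential structure in the observed data. Missing values usually destroy that structure.

In this paper we prove exact inadmissibility for arbitrary sample spaces, in any dimension and with unbounded parameter spaces. The models covered include censored normal data, multivariate normal data with missing entries, partially classified contingency tables and mixtures with unknown weights. The proof constructs a dominating estimator from a bounded function of a fixed number of the observations, with coefficients determined by the others.

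## 2 THE MODEL AND THE VARIATIONAL BAYESIAN ESTIMATOR

Let $\Theta\subset\mathbb R^m$ be open and convex, and let $(x,y)$ have density

$$p(x,y|\theta)=f(x,y)\exp\{\theta^\top u(x,y)-\psi(\theta)\}\tag{1}$$

with respect to a $\sigma$-finite measure on a standard Borel space. We assume that $D^2\psi$ is positive definite, where $D^j$ denotes the $j$th derivative. Only $y$ is observed. It may be discrete, may be a function of $x$, and may record a pattern of missingness, whose mechanism is known and absorbed in $f$.

The laws $P_\theta$ of $y$ have the same null sets, and their log-densities have the form

$$\ell_y(\theta)=K_y(\theta)-\psi(\theta).$$

Outside a null set, which we discard, $K_y$ is finite, convex and analytic on $\Theta$, and its derivatives are the conditional cumulants of $u$ given $y$. For a random sample $Y=(y_1,\dots,y_n)$ we write $\ell_Y$ and $K_Y$ for the corresponding sums. The prior is

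$$\pi(\theta)\propto\exp\{\theta^\top\beta_0-\alpha_0\psi(\theta)\},\qquad \alpha_0\ge0,$$

and is assumed proper. Being log-concave, it satisfies $\int e^{\varepsilon_0\|\theta\|}\pi(\theta)d\theta<\infty$ for some $\varepsilon_0>0$.

The variational method maximises the negative free energy $\int q\log\{p(\theta,X,Y)/q\}$ over products $q=q_Xq_\theta$. We use its convex dual form (see Wainwright and Jordan (2008)). Put

$$\Lambda_n(\beta)=\log\int_\Theta e^{\theta^\top\beta-n\psi(\theta)}\pi(\theta)d\theta .$$

If $q_\theta$ has mean $\mu$, maximising over $q_X$ leaves $K_Y(\mu)-\int q_\theta\log\{q_\theta/(\pi e^{-n\psi})\}$. For given $\mu$, the least value of this integral is the convex conjugate $\Lambda_n^*(\mu)$. The variational Bayesian estimator $\hat\theta_n$, which is the mean of the optimal $q_\theta$, therefore maximises

$$F_n=K_Y-\Lambda_n^*=\ell_Y+V_n,\qquad V_n=n\psi-\Lambda_n^* .\tag{2}$$

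Any measurable choice of maximiser is allowed, and $\hat\theta_n$ may be defined arbitrarily if there is none. The stationary points of $F_n$ are the fixed points of the iteration $\Phi_n=D\Lambda_n\circ DK_Y$ of Wang and Titterington (2004).

We consider the Bregman losses

$$W(\theta,d)=\chi(\theta)-\chi(d)-D\chi(d)^\top(\theta-d),\tag{3}$$

where $\chi\in C^2(\Theta)$ has positive definite Hessian. For each of them the Bayes rule is the posterior mean. Squared error corresponds to $\chi=\|\cdot\|^2$, and the complete-data Kullback-Leibler loss to $\chi=\psi$.

Call a set $E$ of positive probability *tame* if, for all $t\in\Theta$ and $\varepsilon>0$,

$$\sup_{y\in E}\ \sup_{\theta\in\Theta}\{\ell_y(\theta)-\ell_y(t)-\varepsilon\|\theta\|\}<\infty .$$

We use the following conditions.

**(A1) Growth.** For almost every $y$ and every $\varepsilon>0$, $\sup_\theta\{\ell_y(\theta)-\varepsilon\|\theta\|\}<\infty$.

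**(A2) Identifiability up to the boundary.** There is a tame set $E_0$ with the following property. For each $t\in\Theta$ there are a bounded vector statistic $g(y)$ and a continuous $\mathbb R^m$-valued map $\phi$ such that $z(\theta)=\mathbb E_\theta[g\,|\,y\in E_0]$ satisfies

$$\inf_{\|\theta-t\|\ge\delta}\ \phi(z(\theta))^\top\frac{\theta-t}{\|\theta-t\|}>0\qquad\text{for every }\delta>0.\tag{4}$$

Under (A1), an increasing sequence of tame sets exhausts the sample space up to a null set (Lemma 2 in Appendix B).

We say that the model *has complete cases* if, on some set of $y$ of positive probability, $u$ is a function of $y$ and is not almost surely confined to an affine hyperplane.

**Remark 1.** *Under (A1), a model with complete cases satisfies (A2). Take a sufficiently large tame set $E_0$ of complete cases, and put $g=u$ and $\phi(z)=z-z(t)$. Then $z$ is the gradient of a strictly convex function. The expression in (4) increases along rays from $t$, and has a positive minimum on every small sphere about $t$.*

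Two quantities enter our criteria. The first is

$$\tau_y(\theta)=\operatorname{tr}\big\{[D^2\psi(\theta)]^{-1}\operatorname{Cov}_\theta(u|y)\big\}.\tag{5}$$

The matrix in braces is the fraction of information missing from the observation $y$ (Dempster, Laird and Rubin (1977)). Its mean is the limit of $D\Phi_n$ at the true parameter. (Equation (14) of Wang and Titterington (2004) has a spurious factor $1/2$; we do not use it.)

The second is the smallest dimension $\nu\le\infty$ of a linear space of maps $\Theta\to\mathbb R^m$ that contains the score function $D\ell_y$ for almost every $y$. For complete data, $\nu=m+1$.

## 3 INADMISSIBILITY OF THE ESTIMATOR

**Theorem 1.** *Assume (A1) and one of the following.*

*(a) The model has complete cases, and $\tau_y$ is a non-constant function of $\theta$ for a set of $y$ of positive probability.*

*(b) Condition (A2) holds and $\nu>m(m+3)/2$.*

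*Then there is an $n_0$ such that, for every $n\ge n_0$ and every loss (3), some estimator $\tilde\theta_n$ satisfies*

$$\mathbb E_\theta\{W(\theta,\hat\theta_n)-W(\theta,\tilde\theta_n)\}>0\qquad\text{for all }\theta\in\Theta .\tag{6}$$

For each $\theta$ the difference in (6) will be bounded. Thus $\hat\theta_n$ is inadmissible: its risk is strictly reduced wherever it is finite, and if it is nowhere finite then a constant estimator is better. Moreover, $\hat\theta_n$ is not the Bayes rule for any prior under which its Bayes risk is finite, however that prior depends on $n$.

The idea is as follows. By Laplace's method, a posterior mean differs from the mode by a skewness term that depends on the sample. The penalty $V_n$ does not depend on the sample and cannot reproduce this dependence. We isolate the discrepancy caused by a few observations, which is of order $n^{-2}$, and turn it into a gain at every $\theta$.

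*Proof.* By Remark 1, (A2) holds in both cases. The letters $c$ and $C$ denote positive constants.

**Step 1. Choice of a distribution for the data.** Letting $\theta\to t$ in (4) shows that $\phi(z(t))=0$. By continuity of $\phi$,

$$\inf_{\|\theta-t\|\ge\delta}\|z(\theta)-z(t)\|>0 .\tag{7}$$

In particular the laws $P_\theta(\cdot|E_0)$ are distinct. Their Fisher information is therefore nonsingular at some $t_0$. Otherwise it would have constant rank less than $m$ on an open set, and the law would be constant along the integral curves of a null vector field.

Take $P_0=P_{t_0}$ as the dominating measure, so that $\ell_y(t_0)=0$, and write $L_Q=\int\ell_y\,dQ$. Using Lemma 2, choose a closed ball $U\subset\Theta$ about $t_0$ such that:

- the derivatives of $\ell_y$ on $U$, up to order four, have a $P_0$-integrable envelope;
- $D^2L_{P_0}$ is negative definite on $U$;
- for each $t\in U$, the constant $1$ and the components of $D\ell_y(t)$ are linearly independent on $E_0$.

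For a sample $B$ of size $N$ put

$$T(B)=\int_{\Theta\setminus U}\exp\{\ell_B(\theta)+\varepsilon_0\|\theta\|\}\pi(\theta)d\theta .$$

We bound this by the testing argument of Schwartz (1965). By (7) at $t_0$, the mean of the bounded statistic $(1_{E_0},g1_{E_0})$ for $\theta\notin U$ is bounded away from its value at $t_0$. Hoeffding's inequality gives $c_0>0$ and events $S_N$ with

$$P_0^N(S_N^c)+\sup_{\theta\notin U}P_\theta^N(S_N)\le Ce^{-2c_0N}.$$

By Fubini's theorem $\mathbb E_{t_0}[T1_{S_N}]\le Ce^{-2c_0N}$, and hence $P_0^N(T>e^{-c_0N})\le Ce^{-c_0N}$.

Let $\mathcal Q$ be the class of probability measures with $\operatorname{ess\,sup}dQ/dP_0<1+\eta$. If $1+\eta<e^{c_0}$, then

$$Q^N(T>e^{-c_0N})\to0\qquad(Q\in\mathcal Q).\tag{8}$$

As $\eta\to0$, the envelope shows that $L_Q\to L_{P_0}$ in $C^2(U)$, uniformly over $\mathcal Q$. Fix $\eta>0$ so small that (8) holds and every $L_Q$ has negative definite Hessian on $U$ and a stationary point $t_Q$ in the interior of $U$.

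For a three-way array $R$ and a matrix $M$, let $R[M]$ be the vector with components $\sum_{j,k}R_{ijk}M_{jk}$. With all derivatives evaluated at $t_Q$ and $\Sigma=-(D^2L_Q)^{-1}$, define

$$\Gamma_Q(y)=D^3\ell_y[\Sigma]+D^3L_Q[\Sigma\,D^2\ell_y\,\Sigma].\tag{9}$$

Lemma 1 in Appendix A provides a tame set $E\supset E_0$ and a $Q\in\mathcal Q$ concentrated on $E$ such that

$$\Gamma_Q(y)\text{ is not, almost everywhere on }E,\text{ an affine function of }D\ell_y(t_Q).\tag{10}$$

Fix these, and write $L$, $t$ and $\Gamma$ for $L_Q$, $t_Q$ and $\Gamma_Q$.

**Step 2. Location of the estimator.** Let $k$ be a fixed integer. Split the sample as $Y=(A,B)$, where $A$ consists of the first $k$ observations. Let $\mathcal B_n$ be the set of $B\in E^{n-k}$ for which

$$T(B)\le e^{-c_0(n-k)},\qquad\|n^{-1}\ell_B-L\|_{C^3(U)}\le\varepsilon_n .$$

The functions $\ell_y$, $y\in E$, are bounded in $C^4(U)$. By (8) and the law of large numbers, $Q^{n-k}(\mathcal B_n)\to1$ if $\varepsilon_n\to0$ slowly enough. For large $n$, the set $\mathcal B_n$ therefore has positive probability under every $P_\theta$. All estimates below are uniform in $B\in\mathcal B_n$ and $A\in E^k$.

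Since $E$ is tame, $\ell_A(\theta)\le C+\varepsilon_0\|\theta\|$, and so

$$\int_{\Theta\setminus U}e^{\ell_Y}\pi\,d\theta\le Ce^{-c_0n}.\tag{11}$$

Suppose that $F_n(\mu)\ge F_n(t_0)$. By Lemma 3, $F_n(t_0)=V_n(t_0)=o(n)$. Put

$$\beta=DK_Y(\mu),\qquad F^+=K_Y(\mu)-\beta^\top\mu+\Lambda_n(\beta),$$

and let $q$ be the density proportional to $e^{\theta^\top\beta-n\psi}\pi$, whose mean is $\Phi_n(\mu)$. Since $K_Y$ lies above its tangent plane at $\mu$, (11) shows that $\Lambda_n(\beta)$ is finite, and

$$e^{F^+}q\le e^{\ell_Y}\pi,\qquad F_n(\Phi_n(\mu))\ge F^+\ge F_n(\mu).$$

The last inequality is Fenchel's, and it is strict unless $\Phi_n(\mu)=\mu$.

It follows that $q(\Theta\setminus U)\le e^{-c_0n+o(n)}<1/e$. A log-concave density gives mass at least $1/e$ to every closed half-space containing its mean (Lovász and Vempala (2007), Lemma 5.12). Hence $\Phi_n(\mu)\in U$. Consequently the supremum of $F_n$ is attained on $U$, and every maximiser is a fixed point of $\Phi_n$ and lies in $U$.

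By Lemma 3, $F_n/n\to L$ in $C^3(U)$. Thus $\hat\theta_n$ is the unique stationary point of $F_n$ in $U$.

**Step 3. Expansion in the first $k$ observations.** Conditions (A2) and (10) are preserved by linear changes of parameter, so we may assume that $D^2L(t)=-I_m$. Take the integer $l$ and the statistic $G$ of Lemma 4 at $t$. Put $k=3+5l$ and restrict $A$ to

$$\mathcal A=E^3\times E_0^{5l}.$$

Let $\langle\cdot\rangle_\theta$ denote expectation over $A$ under $P_\theta^k(\cdot|\mathcal A)$, with $B$ fixed. The coordinates of $A$ remain independent, and the log-density of $A$ is

$$a(\theta)=\ell_A(\theta)-\log P_\theta^k(\mathcal A).$$

The function $F_n-a$ depends on the data only through $B$. Let $t_n$ be its stationary point in $U$, and put $\Sigma_n=-n[D^2(F_n-a)(t_n)]^{-1}$. Then $t_n\to t$ and $\Sigma_n\to I_m$. Write $a_j=D^ja(t_n)$ and $L_3=D^3L(t)$.

Strong concavity gives $\hat\theta_n-t_n=O(n^{-1})$. Expanding $DF_n(\hat\theta_n)=0$ about $t_n$ then gives

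$$\hat\theta_n=t_n+n^{-1}\Sigma_na_1+n^{-2}b+o(n^{-2}),\qquad b=a_2a_1+\tfrac12L_3[a_1a_1^\top].\tag{12}$$

Put $\Delta=\theta-t_n$, $\rho=\min(\|\Delta\|,1)$ and $\langle\cdot\rangle=\langle\cdot\rangle_{t_n}$. From now on all estimates are also uniform in $\theta\in\Theta$. For a uniformly bounded vector statistic $H(A)$, which may depend on $n$ and $B$, define

$$\mathcal R_H(\theta)=\langle H^\top(\theta-\hat\theta_n)\rangle_\theta .$$

By (12),

$$\mathcal R_H=\langle H\rangle_\theta^\top\Delta-n^{-1}\langle H^\top\Sigma_na_1\rangle_\theta-n^{-2}\langle H^\top b\rangle_\theta+o(n^{-2}).\tag{13}$$

We shall construct such an $H$ for which, when $n$ is large,

$$\mathcal R_H(\theta)\ge\tfrac12n^{-2}\qquad\text{for all }\theta\in\Theta,\ B\in\mathcal B_n.\tag{14}$$

**Step 4. Two kinds of statistic.** Divide the last $5l$ coordinates of $A$ into five blocks. With $P(\theta)$ the mean of $G$, put

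$$G_j=[DP(t_n)]^{-1}\{G(\text{block }j)-P(t_n)\},\qquad j=1,\dots,5.$$

These are independent and bounded. By Lemma 4, and since $DP(t_n)\to I_m$, their common mean $\xi(\theta)$ satisfies

$$D\xi(t_n)=I_m,\qquad \xi^\top\Delta\ge c\rho\|\Delta\|,\qquad c\rho\le\|\xi\|\le C\rho .\tag{15}$$

For a uniformly bounded scalar statistic $\varphi$, we have $\langle\varphi\rangle_\theta=\langle\varphi\rangle+O(\rho)$ and

$$\langle\varphi\rangle_\theta=\langle\varphi\rangle+\langle\varphi a_1\rangle^\top\Delta+\tfrac12\Delta^\top\langle\varphi(a_2+a_1a_1^\top)\rangle\,\xi+O(\rho^2\|\Delta\|).\tag{16}$$

Near $t_n$ this is Taylor's formula, because $\xi=\Delta+O(\|\Delta\|^2)$. Away from $t_n$ every term is $O(\|\Delta\|)$.

The second statistic uses the first three observations. Let $a^0$ be their contribution to $a$. By (10), there is a unit vector $\mathbf e$ such that $\mathbf e^\top\Gamma$ is not affine in the score on $E$. We claim that the functions

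$$e^{-a^0}\partial^\kappa e^{a^0}\big|_{\theta=t}\quad(|\kappa|\le3),\qquad\gamma=\sum_{i=1}^3\mathbf e^\top\Gamma(y_i)\tag{17}$$

are linearly independent on $E^3$, where $\kappa$ is a multi-index.

By Leibniz's rule, each function of the first kind is a sum of products with one factor for each observation. Each factor either equals $1$ or has mean zero under $P_t(\cdot|E)$. Take a vanishing linear combination of (17), and project it on the functions that are centred in all three variables. Only the terms with $|\kappa|=3$ survive, and they give a symmetric trilinear form in the three centred scores. The components of the centred score are linearly independent, so these coefficients vanish. Projecting on the functions of $(y_1,y_2)$ that are centred in both variables shows likewise that the coefficients with $|\kappa|=2$ vanish. What remains says that a multiple of $\mathbf e^\top\Gamma$ is affine in the score, so all coefficients vanish.

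The Gram matrix of (17) is thus invertible. It remains uniformly so when the derivatives and expectations are taken at $t_n$. Hence there is a uniformly bounded linear combination $\omega(y_1,y_2,y_3)$ with

$$\partial^\kappa\langle\omega\rangle_\theta\big|_{\theta=t_n}=0\quad(|\kappa|\le3),\qquad\langle\omega\gamma\rangle=2.\tag{18}$$

In particular $\langle\omega\rangle_\theta=O(\rho^4)$. Also, at $t_n$, $\omega$ is orthogonal to $e^{-a}\partial^\kappa e^a$ for $|\kappa|\le3$, and therefore to

$$1,\qquad a_1,\qquad a_2+a_1a_1^\top,\qquad a_3[I_m]+2a_2a_1+a_1(\operatorname{tr}a_2+\|a_1\|^2).\tag{19}$$

**Step 5. Proof of (14).** Put

$$\varphi=\omega\,\mathbf e^\top\Sigma_na_1,\qquad v=\langle\varphi a_1\rangle,\qquad M=\tfrac12\langle\varphi(a_2+a_1a_1^\top)\rangle .$$

We have $\langle\varphi\rangle=0$, $\langle a_1\rangle=0$ and $\langle G_1a_1^\top\rangle=D\xi(t_n)=I_m$. Equations (13) and (16) therefore give

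$$\begin{aligned}
\mathcal R_{\omega\mathbf e}&=-n^{-1}(v^\top\Delta+\Delta^\top M\xi)-n^{-2}\langle\omega\,\mathbf e^\top b\rangle+O(\mathcal E)+o(n^{-2}),\\
\mathcal R_v&=v^\top\Delta+O(n^{-1}\rho)+o(n^{-1}),\\
\mathcal R_{MG_1}&=\Delta^\top M\xi-n^{-1}\operatorname{tr}M+O(n^{-1}\rho)+o(n^{-1}),
\end{aligned}$$

where $\mathcal E=\rho^4\|\Delta\|+n^{-1}\rho^2\|\Delta\|+n^{-2}\rho$. Using (19), we find

$$\begin{aligned}
\operatorname{tr}M+\langle\omega\,\mathbf e^\top b\rangle
&=\tfrac12\mathbf e^\top\big\langle\omega\{a_1(\operatorname{tr}a_2+\|a_1\|^2)+2a_2a_1+L_3[a_1a_1^\top]\}\big\rangle+o(1)\\
&=-\tfrac12\mathbf e^\top\big\langle\omega\{a_3[I_m]+L_3[a_2]\}\big\rangle+o(1)\\
&=-\tfrac12\langle\omega\gamma\rangle+o(1)=-1+o(1).
\end{aligned}$$

In the last line, constants and the contributions of the five blocks disappear because $\langle\omega\rangle=0$. Thus $H_0=\omega\mathbf e+n^{-1}(v+MG_1)$ satisfies

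$$\mathcal R_{H_0}\ge n^{-2}-C\mathcal E-o(n^{-2}).\tag{20}$$

To absorb $\mathcal E$, put $H_1=G_1(G_2^\top G_3)$ and $H_2=H_1(G_4^\top G_5)$. Their means are $\|\xi\|^2\xi$ and $\|\xi\|^4\xi$. The vector $a_1$ is a sum of bounded terms involving at most one observation each, and $b$ is a sum of bounded terms involving at most two. In (13), every block of $H_1$ or $H_2$ that such a term does not involve contributes a factor $O(\rho)$. With (15) and Young's inequality, we obtain

$$\begin{aligned}
\mathcal R_{H_1}&\ge c\rho^3\|\Delta\|-Cn^{-1}\rho^2-Cn^{-2}\ \ge\ c_1\rho^3\|\Delta\|-C_1n^{-2},\\
\mathcal R_{H_2}&\ge c\rho^5\|\Delta\|-Cn^{-1}\rho^4-Cn^{-2}\rho^3-o(n^{-2})\ \ge\ c_1\rho^5\|\Delta\|-o(n^{-2}).
\end{aligned}$$

For every fixed $\varepsilon>0$ we also have

$$\mathcal E\le\varepsilon\rho^3\|\Delta\|+C_\varepsilon\rho^5\|\Delta\|+o(n^{-2}).\tag{21}$$

For $\|\Delta\|\ge1$ this is immediate. For $\|\Delta\|\le1$ it follows from Young's inequality, with remainder $O(n^{-8/3})$.

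Set $\lambda_1=1/(4C_1)$. With $C$ as in (20), choose $\varepsilon$ so that $C\varepsilon\le\lambda_1c_1$, and then $\lambda_2$ so that $\lambda_2c_1\ge CC_\varepsilon$. For $H=H_0+\lambda_1H_1+\lambda_2H_2$ we get $\mathcal R_H\ge\frac34n^{-2}-o(n^{-2})$, which proves (14).

**Step 6. The dominating estimator.** Fix $n$ for which (14) holds. On $\mathcal A\times\mathcal B_n$ define $\tilde\theta_n$ by

$$D\chi(\tilde\theta_n)=D\chi(\hat\theta_n)+\varepsilon H,$$

and elsewhere put $\tilde\theta_n=\hat\theta_n$. The construction of $H$ is measurable in $B$. Since $\hat\theta_n\in U$ on this set and $H$ is bounded, $\tilde\theta_n$ is well defined for small $\varepsilon$, and $W(\hat\theta_n,\tilde\theta_n)\le C\varepsilon^2$. On the same set, (3) gives

$$W(\theta,\hat\theta_n)-W(\theta,\tilde\theta_n)=\varepsilon H^\top(\theta-\hat\theta_n)-W(\hat\theta_n,\tilde\theta_n).$$

Integrating first over $A$ and then over $B$, we see that the left side of (6) is at least

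$$\big(\tfrac12\varepsilon n^{-2}-C\varepsilon^2\big)\,P_\theta^n(\mathcal A\times\mathcal B_n).$$

For small enough $\varepsilon$ this is positive for every $\theta$. $\square$

**Remark 2.** *The gain exhibited is very small, and it is obtained on samples that may be atypical. There is no conflict with first-order efficiency, and we do not propose $\tilde\theta_n$ for practical use.*

**Remark 3.** *Steps 3 to 6 apply to any estimator which, on $\mathcal A\times\mathcal B_n$, is the stationary point in $U$ of $\ell_Y+V_n$, where $V_n$ is non-random and $V_n/n\to0$ in $C^3(U)$. This covers any other rule for choosing a fixed point of $\Phi_n$ that selects one in $U$ on those samples. It also covers the maximum likelihood estimator and the posterior mode when the log-likelihood is concave.*

## 4 EXAMPLES AND SHARPNESS OF THE CONDITIONS

The first three examples fall under (a), and the fourth under (b).

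*Censored normal data.* Let $x\sim\mathcal N(\theta,1)$ and $y=\max(x,0)$. The likelihood is bounded, and the uncensored observations are complete cases. For a censored observation, $\tau_0(\theta)=\operatorname{Var}_\theta(x|x\le0)$. This equals $1-2/\pi$ at $\theta=0$ and tends to $1$ as $\theta\to-\infty$.

*Multivariate normal data with missing entries.* Let the mean and covariance be unknown and the entries be missing at random. Suppose that both complete and partly observed vectors have positive probability. The likelihood is bounded by a polynomial in the precision matrix, so (A1) holds.

Suppose that $r$ entries are missing, and standardise the vector to $w$ by a triangular transformation, with the observed entries first. The variables $w_i$, $w_iw_j$ $(i<j)$ and $(w_i^2-1)/\sqrt2$ form an orthonormal basis of the complete-data scores. Summing their conditional variances gives

$$\tau_y(\theta)=r\,d_y^2(\theta)+r(r+3)/2,$$

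where $d_y$ is the Mahalanobis distance of the observed part from its mean. This is not constant for a partly observed vector.

*Partially classified tables.* Let $x$ be categorical, with all cell probabilities unknown, and let $y$ be a set $S$ of cells containing $x$, coarsened at random. Suppose that every single cell can be reported. With $p_S=\sum_{j\in S}p_j$,

$$\tau_S=\sum_{j\in S}\frac1{p_j}\,\frac{p_j}{p_S}\Big(1-\frac{p_j}{p_S}\Big)=\frac{|S|-1}{p_S}.$$

Theorem 1 applies as soon as some reported set is neither a single cell nor the whole table.

*Mixtures with unknown weights.* Let $y$ have density $\sum_{j=0}^mp_jf_j$, with known linearly independent $f_j$, and let $\theta$ be the vector of log-odds. The whole sample space is tame. Linear independence gives a bounded $g$ with $\mathbb E_\theta g=(p_1,\dots,p_m)^\top=D\psi(\theta)$, so (A2) follows as in Remark 1.

The logarithms of non-constant, pairwise non-proportional affine functions of the weights have linearly independent gradients, because these gradients have poles on distinct hyperplanes. Hence $\nu=\infty$ unless the ratios $f_0(y):\dots:f_m(y)$ take essentially finitely many values. In particular, the theorem covers every mixture of two or more distinct known normal densities.

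The next result shows that the two criteria cannot simply be relaxed.

**Proposition 1.** *In each of the following situations there is a model satisfying (A1) and (A2) for which $\hat\theta_n$ is admissible under squared error for every $n$.*

*(i) Both complete and incomplete cases occur, and every $\tau_y$ is constant.*

*(ii) The dimension $m$ is arbitrary and $\nu=m(m+3)/2$.*

*Proof.* It suffices to find models in which $\hat\theta_n$ is the exact posterior mean, since that is a unique Bayes rule with finite Bayes risk. In both models below the likelihood is bounded, so (A1) holds.

(i) Let $x$ be exponential with rate $\theta$, let $y=\min(x,1)$, and let $\pi\propto\theta^{\alpha_0}e^{-b_0\theta}$. By lack of memory, $\tau_y=1$ for a censored observation, and otherwise $\tau_y=0$. From (2), $V_n=(\alpha_0+1)\log\theta-b_0\theta$ up to a constant. If $n_1$ observations are uncensored, then

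$$\hat\theta_n=\frac{n_1+\alpha_0+1}{b_0+\sum_iy_i},$$

which is the posterior mean.

(ii) Let $x\sim\mathcal N(\theta,I_m)$, and let $j$ be independent and uniform on a finite set. We observe $y=(j,w)$, where $w$ is $x$ plus independent $\mathcal N(0,C_j-I_m)$ noise. Choose the matrices $C_j>I_m$ so that their inverses span the symmetric matrices. The scores $C_j^{-1}(w-\theta)$ then span a space of dimension $m+m(m+1)/2$.

For (A2), take $E_0=\{\|w\|\le1\}$, let $\phi$ be the identity, and put $g=C_j^{-1}(w-\mathbb E_t[w|j,E_0])$. Conditionally on each $j$, (4) holds as in Remark 1, and it is preserved by averaging over $j$.

Finally, $V_n=\log\pi$ up to a constant. Thus $\hat\theta_n$ is the mode of the exact posterior, which is Gaussian. $\square$

We do not claim that the estimator is admissible in every model to which neither (a) nor (b) applies. The proof of Theorem 1 gives inadmissibility whenever (A1), (A2) and the local condition (10) hold.

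## Appendix A

In this appendix we establish (10), using the notation of Step 1.

**Lemma 1.** *Under the hypotheses of Theorem 1, there are a tame set $E\supset E_0$ and a $Q\in\mathcal Q$ concentrated on $E$ for which (10) holds.*

*Proof.* Suppose not. Let $E\supset E_0$ be any tame set with $P_0(E)>1/(1+\eta)$, and put

$$\mathcal V_E=\Big\{\int_Eh(y)\,\ell_y\,dP_0:\ h\text{ bounded and measurable}\Big\}.$$

The members of $\mathcal V_E$ vanish at $t_0$ and, by Lemma 2, are analytic on $\Theta$. The measure $P_0(\cdot|E)$ belongs to $\mathcal Q$; denote the corresponding $L_Q$ and $t_Q$ by $L^0$ and $t_1$.

The components of the score are linearly independent on $E$, so there are $f_1,\dots,f_m\in\mathcal V_E$ whose gradients at $t_1$ form a basis. For $s$ near $t_1$ we can therefore find

$$L^s=L^0+\sum_jb_j(s)f_j,\qquad DL^s(s)=0,\qquad b_j(s)=O(\|s-t_1\|).$$

For a function $f$ with invertible Hessian at $s$, define

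$$S_s(f)=D^3f(s)\big[\{-D^2f(s)\}^{-1}\big]=-D\log|\det D^2f|\,(s).$$

We first show that, for all $s$ near $t_1$,

$$S_s(f)=S_s(L^s)\quad\text{if }f\in\mathcal V_E,\ Df(s)=0\text{ and }\det D^2f(s)\ne0.\tag{22}$$

Write $f-L^s=\int_Eh\ell_y\,dP_0$. For small $\lambda$, the function $L^s+\lambda(f-L^s)$ is a positive multiple of $L_Q$ for some $Q\in\mathcal Q$ concentrated on $E$, with $t_Q=s$. By supposition, $\Gamma_Q(y)=\gamma_0+R\,D\ell_y(s)$ almost everywhere on $E$, for a vector $\gamma_0$ and a matrix $R$. Both $\Gamma_Q$ and the score have $Q$-mean zero, so $\gamma_0=0$. Hence

$$\int_Eh\,\Gamma_Q\,dP_0=R\,D(f-L^s)(s)=0 .$$

By (9), this integral is a positive multiple of the derivative of $S_s(L^s+\lambda(f-L^s))$ with respect to $\lambda$. That function of $\lambda$ is rational and is constant near $0$, so it has the same value at $\lambda=1$. This proves (22).

*Case (a).* We take $E_0$ as in Remark 1. Up to additive constants, the complete cases place $\psi$ and all linear functions in $\mathcal V_E$. The same is then true of $K=\int_EhK_y\,dP_0$ for every bounded $h$.

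Apply (22) to $-\psi+\lambda K$, after adding the linear function that makes its gradient vanish at $s$. It shows that $D\log\det(D^2\psi-\lambda D^2K)(s)$ does not depend on $\lambda$ near $0$. Differentiating at $\lambda=0$ gives

$$\int_Eh(y)\,D\tau_y(s)\,dP_0=0 .$$

This holds for every bounded $h$ and every $s$ near $t_1$. Using a countable dense set of $s$ and the analyticity of $\tau_y$, we conclude that $\tau_y$ is constant for almost every $y\in E$. Letting $E$ exhaust the sample space contradicts (a).

*Case (b).* We can choose $E$ with $\dim\mathcal V_E>m(m+3)/2$. Otherwise, along an exhausting sequence, these spaces would stabilise to a space $\mathcal V$ of at most that dimension. An interpolation formula $f=\sum_jf(\theta_j)g_j$ valid on $\mathcal V$ would then hold for almost every $\ell_y$, giving $\nu\le m(m+3)/2$.

The equations $Df(t_1)=0$ and $D^2f(t_1)=0$ impose $m(m+3)/2$ linear conditions. Some non-constant $f\in\mathcal V_E$ therefore satisfies them. Let $p$ be the first non-constant homogeneous term of its Taylor series at $t_1$, of degree $r\ge3$.

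Fix $w$ with $\|w\|\le1$ and a small $\lambda$, and put $s=t_1+\varepsilon w$. The gradient of $L^0+\lambda\varepsilon^{2-r}f$ at $s$ is $O(\varepsilon)$. Adding $O(\varepsilon)$ multiples of $f_1,\dots,f_m$ produces $f^\varepsilon\in\mathcal V_E$ with $Df^\varepsilon(s)=0$. With $J=-D^2L^0(t_1)$, we have, as $\varepsilon\to0$,

$$-D^2f^\varepsilon(s)\to J-\lambda D^2p(w),\qquad\varepsilon D^3f^\varepsilon(s)\to\lambda D^3p(w).$$

On the other hand, (22) gives $\varepsilon S_s(f^\varepsilon)=\varepsilon S_s(L^s)\to0$. Hence $\log\det\{J-\lambda D^2p(w)\}$ has zero gradient in $w$ on the unit ball. Since $D^2p(0)=0$,

$$\det\{J-\lambda D^2p(w)\}=\det J\qquad\text{for all small }\lambda.$$

All eigenvalues of the symmetric matrix $J^{-1/2}D^2p(w)J^{-1/2}$ therefore vanish. Thus $D^2p\equiv0$, which is impossible for a non-zero form of degree at least three. $\square$

## Appendix B

Here we prove the three auxiliary results used above.

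**Lemma 2.** *Let $t\in\Theta$.*

*(i) On a neighbourhood of $t$, each derivative of $\ell_y$ of positive order has a $P_t$-integrable envelope.*

*(ii) If $E$ is tame, the functions $\ell_y-\ell_y(t)$, $y\in E$, are holomorphic and uniformly bounded on a common complex neighbourhood of $t$. In particular their derivatives are locally uniformly bounded.*

*(iii) Under (A1), an increasing sequence of tame sets exhausts the sample space up to a null set.*

*Proof.* For small $\sigma>0$ the function $N(y)=\mathbb E_t[e^{3\sigma\|u\|}|y]$ is integrable. If $\|\theta-t\|\le\sigma$, a change of measure and Jensen's inequality give

$$\mathbb E_\theta[e^{\sigma\|u\|}|y]\le\mathbb E_t[e^{2\sigma\|u\|}|y]\ \mathbb E_t[e^{\sigma\|u\|}|y]\le N(y).$$

The conditional cumulants of order $j$ are therefore bounded by $C_jN(y)$, which proves (i).

With $e_i$ the coordinate vectors,

$$N(y)\le\sum_{i,\pm}\exp\{K_y(t\pm3\sigma\sqrt m\,e_i)-K_y(t)\},$$

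so $N$ is bounded on a tame set. For complex $\zeta$ with $\|\zeta\|\le\sigma$, we have $|\mathbb E_t[e^{\zeta^\top u}|y]-1|\le C\|\zeta\|N(y)$. Taking logarithms for small $\zeta$ proves (ii).

For (iii), put $C_j(y)=\sup_\theta\{\ell_y(\theta)-\ell_y(t)-\|\theta\|/j\}$, and choose $c_j$ with $P_t(C_j>c_j)\le\varepsilon2^{-j}$. The set on which $C_j\le c_j$ for all $j$ has probability at least $1-\varepsilon$ and satisfies the definition of tameness at $t$. For another point $t'$, choose $t''\in\Theta$ with $t$ strictly between $t'$ and $t''$. By convexity, the upper bound on $K_y(t'')-K_y(t)$ gives a lower bound on $K_y(t')-K_y(t)$. Thus the set is tame. Finite unions of tame sets are tame, and (iii) follows. $\square$

**Lemma 3.** *$V_n/n\to0$ in $C^3$ on compact subsets of $\Theta$.*

*Proof.* For $w\in D\psi(\Theta)$ put $\theta_w=(D\psi)^{-1}(w)$, and let $W_\psi$ be the loss (3) with $\chi=\psi$. Then

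$$\Lambda_n(nw)=n\psi^*(w)-\tfrac m2\log n+\log J_n(w),\qquad J_n(w)=n^{m/2}\int e^{-nW_\psi(\theta,\theta_w)}\pi(\theta)d\theta .$$

Let $w$ range over a compact set, and split the integral with a smooth cut-off function of $\theta-\theta_w$. In the outer part, convexity gives $W_\psi\ge c\|\theta-\theta_w\|$. That part and its derivatives in $w$ are therefore exponentially small.

In the inner part, substitute $\theta=\theta_w+v/\sqrt n$. Then

$$nW_\psi=\int_0^1(1-s)\,v^\top D^2\psi(\theta_w+sv/\sqrt n)\,v\,ds .$$

This lies between $c\|v\|^2$ and $C\|v\|^2$, and its derivatives in $w$ are $O(\|v\|^2)$. Hence $J_n$ is bounded away from zero, and it is bounded together with its derivatives of each fixed order.

It follows that $\Lambda_n(n\,\cdot)/n\to\psi^*$ locally in $C^4$. Since $D^2\psi^*$ is positive definite, the inverse function theorem shows that the conjugates $\Lambda_n^*/n$ converge to $\psi$ locally in $C^3$. $\square$

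**Lemma 4.** *Assume (A2), and let $P_\theta(\cdot|E_0)$ have nonsingular Fisher information at $t$. There are an integer $l$ and a bounded $G:E_0^l\to\mathbb R^m$ whose mean $P(\theta)$ under $P_\theta(\cdot|E_0)^{\otimes l}$ satisfies $DP(t)=I_m$ and*

$$\{P(\theta)-P(s)\}^\top(\theta-s)\ge c\min(\|\theta-s\|,1)\,\|\theta-s\|\tag{23}$$

*for all $\theta\in\Theta$ and all $s$ sufficiently near $t$.*

*Proof.* Append the score $D\ell_y(t)$ to the statistic $g$ in (A2). Then $Dz(t)$ is injective, so $R\,Dz(t)=I_m$ for some matrix $R$. Put $w=z(\theta)-z(t)$, $\Delta=\theta-t$ and $\rho=\min(\|\Delta\|,1)$, so that $\|w\|\le C\rho$.

Choose $\delta$ such that $\Delta^\top Rw\ge\frac12\|\Delta\|^2$ for $\|\Delta\|\le\delta$. The quantity $\Delta^\top\phi(z(\theta))$ is non-negative everywhere. By (4) and (7), a sufficiently large $\lambda$ gives

$$\Delta^\top\{Rw+\lambda\|w\|^2\phi(z(\theta))\}\ge\tfrac12\rho\|\Delta\|\qquad(\theta\in\Theta).$$

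Replace $\phi$ by a polynomial map that is within $\varepsilon$ of it on the bounded range of $z$. The left side changes by at most $C\lambda\varepsilon\rho^2\|\Delta\|$. For small $\varepsilon$, the expression in braces becomes a polynomial in $z(\theta)$, denoted by $P(\theta)$, with

$$P(t)=0,\qquad DP(t)=I_m,\qquad\Delta^\top P(\theta)\ge\tfrac14\rho\|\Delta\|.$$

A polynomial of degree $l$ in $z(\theta)$ is the mean of a bounded function of $l$ independent observations, which defines $G$.

Take a ball about $t$ on which $\|DP-I_m\|\le\frac12$. For $\theta$ and $s$ in this ball, (23) follows by integration. Outside it, $\Delta^\top P(\theta)\ge c(1+\|\Delta\|)$. Since $P$ is bounded, replacing $t$ by $s$ changes this quantity by $O(\|s-t\|)(1+\|\Delta\|)$. This proves (23). $\square$

## References

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics.

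Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B* 39.

Ghosh, J. K. and Sinha, B. K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Ann. Statist.* 9.

Han, W. and Yang, Y. (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.

Hartigan, J. A. (1998). The maximum likelihood prior. *Ann. Statist.* 26, 2083–2103.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Kano, Y. (1997). Beyond third-order efficiency. *Sankhyā A* 59.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* 30.

Okudo, M. and Yano, K. (2023). Matching prior pairs connecting maximum a posteriori estimation and posterior expectation. arXiv:2312.09586.

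Pati, D., Bhattacharya, A. and Yang, Y. (2018). On statistical optimality of variational Bayes. *AISTATS*. arXiv:1712.08983.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.

Wainwright, M. J. and Jordan, M. I. (2008). Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.* 1.

Wang, B. and Titterington, D. M. (2004). Convergence and asymptotic normality of variational Bayesian approximations for exponential family models with missing values. *UAI*. arXiv:1207.4159.

Wang, B. and Titterington, D. M. (2005). Inadequacy of interval estimates corresponding to variational Bayesian approximations. *AISTATS*.

Wang, Y. and Blei, D. M. (2019). Frequentist consistency of variational Bayes. *J. Amer. Statist. Assoc.* 114. arXiv:1705.03439.

Zhang, Y. and Yang, Y. (2023). Bayesian model selection via mean-field variational approximation. arXiv:2312.10607.
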